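# ProxyFact: Near-Minimax Factuality Control under Continuous Covariate Shift from Few Labels and Many Unlabeled Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal filters delete doubtful claims from a language model's responses to keep the hallucination rate near a target $\alpha$. When prompts drift and no labels arrive after deployment, the CoFact framework tracks the density ratio, and its guarantee inherits the tracking error. We study how much of this error is unavoidable. We assume that the ratios are bounded and lie in a known model of log-size $d$, that the drift does not react to the outputs, and that unfiltered responses exceed the target by a known margin. Factuality may otherwise depend on the prompt arbitrarily.

With $n$ labeled and $N$ unlabeled calibration prompts, $T$ rounds and total variation $V_T$, let $a=d/n$, $b=d/\min\{N,T\}$ and $u=dV_T/T$, each capped at one. Without knowing $V_T$, our method **ProxyFact** keeps the average hallucination rate within

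$$\tilde O\Big(n^{-1/2}+T^{-1/2}+\sqrt{ab}+\min\big\{(ua)^{1/3},\,(ua^2)^{1/4},\,(ub)^{1/5},\,(ub^2)^{1/8}\big\}\Big)$$

of $\alpha$. For the hardest model of each size, we prove a matching lower bound, up to logarithms, whenever $N\ge T$ or the drift is unrestricted. In particular, with enough rounds and unlabeled prompts, $\tilde O(\varepsilon^{-2})$ labels give accuracy $\varepsilon$ however rich the model and however fast the drift. The results are statistical: the method is not computationally efficient.

## 1 Introduction

Large language models (LLMs) mix false claims into otherwise useful answers. Conformal factuality control (Mohri & Hashimoto, 2024; Cherian et al., 2024) splits a response into claims and deletes those scoring below a threshold chosen on annotated data. Its guarantee requires test prompts to be exchangeable with that data, which real traffic seldom is.

Hu et al. (2026) therefore studied a harder setting. Each round brings one prompt from a new distribution, and its labels are never revealed. Their method, CoFact, reweights the calibration set using the online density ratio estimator of Zhang et al. (2023). Their theorem states a drift term $(V_T/T)^{2/3}$, while the estimate it rests on (their Lemma 10) has $(V_T/T)^{1/3}$. Either term is vacuous under fast drift. The analysis also treats the dimension of the ratio model as a constant, although a model of prompts can easily have more parameters than there are annotations. This leaves the following question:

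> *With a fixed set of annotations and no feedback, how accurately can any method hold the hallucination rate of a drifting stream at its target?*

There are two obstacles. (1) Under fast drift, too few prompts share a distribution for its ratio to be estimated. (2) When $d>n$, there are too few labels to calibrate against all ratios at once.

**ProxyFact** works even when both obstacles are present. A bounded label function cannot align with many unrelated tracking errors, while errors that recur can be detected by pooling the stream. ProxyFact corrects the tracked ratios online until they reproduce the stream's error count under a family of artificial labelings. We show that they then reproduce it under every labeling, including the true one.

Under Assumptions 1–3 below, our contributions are:

- **Upper Bound:** ProxyFact attains the rate in the abstract without knowing $V_T$. Its per-round hallucination probabilities are also close to $\alpha$ on average, with the extra term $(V_T/T)^{1/3}$.
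- **Lower Bound:** If $N\ge T$ or the drift is unrestricted, both guarantees are optimal up to logarithms for the hardest model of log-size $d$. The bound on the average rate applies even to methods that see the whole stream in advance.
- **Label Complexity:** Under unrestricted drift, for the hardest model and up to logarithms, accuracy $\varepsilon$ is attainable exactly when $n,T\gtrsim\varepsilon^{-2}$ and either $n\gtrsim d/\varepsilon^2$ or $\min\{N,T\}\gtrsim d/\varepsilon^4$.

## 2 Related Work

**Conformal Prediction under Covariate Shift** Weighted conformal prediction handles a known ratio (Tibshirani et al., 2019), and Pournaderi (2026) gives sharp training-conditional bounds for it. For one unknown shift, doubly robust calibration has an error that is a product of two estimation errors (Yang et al., 2024). Our term $\sqrt{ab}$ is of this familiar kind.

Multiaccuracy protects against a whole class of shifts at once (Kim et al., 2022; Gibbs et al., 2025). Its natural rate is $\sqrt{d/n}$, and Areces et al. (2024) prove a lower bound of that order for the simultaneous guarantee. We do not regard the $\sqrt{d/n}$ bound as new. Our subject is how far an unlabeled drifting stream can improve on it.

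**Online Conformal Prediction** With immediate labels, long-run coverage is attainable under arbitrary drift (Gibbs & Candès, 2021). Liang et al. (2026) find the minimax training-conditional regret in that setting, and we adopt their criterion as our second objective. Without labels, Zhang et al. (2023) and Hu et al. (2026) bound performance by the error of the ratio estimate. To our knowledge, no earlier work gives matching bounds jointly in $n$, $T$, $d$ and $V_T$.

**Techniques** Our tracker is a minimum-distance estimator in the style of Yatracos (1985), and our imputer uses defensive forecasting (Vovk et al., 2005). The ratio correction is an online relative of balancing weights and regularized Riesz representers (Hirshberg & Wager, 2021; Chernozhukov et al., 2022). Its analysis uses Maurey's sampling argument (Pisier, 1981), which also underlies the fourth-root rate of convex aggregation (Tsybakov, 2003). Adaptation to $V_T$ follows Lepski (1991). The lower bound uses the second-moment method for sparse mixtures (Ingster & Suslina, 2003).

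## 3 Preliminaries

**Conformal Factuality Control** Let $Z$ collect a prompt, its response and the extracted claims. Each claim has a score in $\{1,\dots,G\}$, where $G$ reflects numerical precision and enters our bounds only through $\log G$. Let $Y$ be the largest score of a false claim, with $Y=0$ if there is none.

The filter with threshold $\tau\in\{0,\dots,G\}$ keeps the claims scoring above $\tau$, so its error is $\ell_\tau=\mathbb 1\{Y>\tau\}$. Threshold $0$ keeps everything, and threshold $G$ abstains.

**Notation** We write $\operatorname{avg}x_t=\frac1T\sum_{t\le T}x_t$, and $\operatorname{clip}$ for projection onto $[-1,1]$. The symbols $\lesssim$ and $\tilde O$ hide powers of $\log(2nTG/\delta)$ and constants depending on $B,\alpha,\bar\alpha$ below.

## 4 Methodology

### 4.1 Problem Setup

We hold $n\ge3$ labeled samples from $\mathcal D_0$ and an independent pool of $N\ge1$ unlabeled ones. If no pool is available, one can be made by hiding half of the labels. Write $P$ for expectation under $\mathcal D_0$ and $P_N$ for the pool average.

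The distributions $\mathcal D_1,\dots,\mathcal D_T$ are fixed in advance and unknown. In round $t$, the learner picks $\tau_t$, possibly at random. Then $(Z_t,Y_t)\sim\mathcal D_t$ is drawn independently, and only $Z_t$ is revealed. Put $p_t(\tau)=\mathcal D_t(Y>\tau)$.

**Assumption 1** (Covariate shift). *The law of $Y$ given $Z$ is the same under all $\mathcal D_t$, $t\ge0$. The ratios $r_t^*=d\mathcal D_t/d\mathcal D_0$ are at most $B$.*

**Assumption 2** (Ratio model). *We know a set $\mathcal R$ of at most $e^d$ functions with values in $[0,B]$, where $d\ge1$. For each $t$, some $r_t\in\mathcal R$ satisfies $P|r_t-r_t^*|\le1/T$.*

After discretization, CoFact's log-linear model with $p$ parameters and fixed norm bounds has $d=O(p\log 2T)$.

**Assumption 3** (Filtering is needed). *For a known $\bar\alpha\in(\alpha,1)$, we have $p_t(0)\ge\bar\alpha$ for all $t\ge1$.*

Without a condition of this kind, even keeping everything could leave the hallucination rate below $\alpha$.

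**Objective** Let $\pi_t$ be the probability of an error in round $t$, given the calibration data and the earlier rounds. We control

$$\mathrm{Gap}=\big|\operatorname{avg}\mathbb 1\{Y_t>\tau_t\}-\alpha\big|,\qquad \mathrm{Reg}=\operatorname{avg}|\pi_t-\alpha|.$$

The first is CoFact's criterion. The second rules out meeting the average through long stretches of overly lax and overly strict filtering.

As in CoFact, drift is measured by $V_T=\sum_{t\ge2}P|r_t^*-r_{t-1}^*|\le2T$. With the symbols of Table 1, our rate is

$$\rho(V)=\sqrt{ab}+\min\{m_A,m_B\},\qquad \mathfrak R(V)=n^{-1/2}+T^{-1/2}+\rho(V).$$

Table 1: Quantities in the rate.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $a$ | $\min\{1,d/n\}$ | $m_A$ | $\min\{(ua)^{1/3},(ua^2)^{1/4}\}$ |
| $b$ | $\min\{1,d/\min\{N,T\}\}$ | $m_B$ | $\min\{(ub)^{1/5},(ub^2)^{1/8}\}$ |
| $u$ | $\min\{1,dV/T\}$ | $V$ | A bound on $V_T$ |

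### 4.2 Proxy Errors

Split the labeled data into three folds of size $n_0=\lfloor n/3\rfloor$. Fold 1 trains an imputer $\hat m_\tau(z)\in[0,1]$. One of the other two serves as the *weighting fold*, with empirical average $P_{\rm w}$. Given a ratio $\tilde r_t\in\mathcal R$, define the doubly robust proxy error

$$\tilde\ell_t(\tau)=\hat m_\tau(Z_t)+P_{\rm w}[\tilde r_t(\ell_\tau-\hat m_\tau)].$$

It satisfies

$$\tilde\ell_t(\tau)-p_t(\tau)=\big(\hat m_\tau(Z_t)-P[r_t^*\hat m_\tau]\big)+(P_{\rm w}-P)[\tilde r_t(\ell_\tau-\hat m_\tau)]+P[(\tilde r_t-r_t^*)(\ell_\tau-\hat m_\tau)].\tag{1}$$

The first two terms are sampling noise, and an oracle ratio would remove the third. We will make the third small along prescribed sequences of thresholds.

A *schedule* is a sequence $(\sigma_t,\tau_t)\in\{-1,0,1\}\times\{0,\dots,G\}$ that is computed without the weighting fold, and whose $t$-th entry is known before $Z_t$ arrives. Let $\Pi$ be a finite indexed family of schedules, closed under reversing all signs.

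### 4.3 Constructing the Proxies

Fix $\Pi$ and a guess $V\in(0,2T]$. For a scale $h>0$, define

$$H_h(f)=P\min\{f^2/h,|f|\},\qquad \mathcal C_h=\{\operatorname{clip}((r-r')/h):r,r'\in\mathcal R\}.$$

Let $\hat H_h$ be $H_h$ with $P_N$ in place of $P$.

#### 4.3.1 Tracking

For $h\le1$, let $w=\min\{T,\lceil\sqrt{dT/(hV)}\rceil\}$, and let $I_t$ be the $\min\{w,t-1\}$ rounds preceding $t$. Take $\hat r_1\in\mathcal R$ arbitrarily, and for $t\ge2$ take

$$\hat r_t\in\arg\min_{r\in\mathcal R}\ \max_{g\in\mathcal C_h}\Big\{P_N[rg]-\frac1{|I_t|}\sum_{s\in I_t}g(Z_s)-\frac h4P_Ng^2\Big\}.\tag{2}$$

For $h>1$, use the tracker for $h=1$. Its error is then reduced in one of two modes.

#### 4.3.2 Mode A: Imputation

Let $\mathcal F$ consist of the functions $\varphi(z,y)=g(z)\mathbb 1\{y>\tau\}$ with $g\in\mathcal C_h$. Process the samples $(Z_i^0,Y_i^0)$ of fold 1 in order, starting from weights $W_1(\varphi)=1$:

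$$\hat y_i(z)\in\arg\max_y\sum_{\varphi}W_i(\varphi)\varphi(z,y),\qquad W_{i+1}(\varphi)=W_i(\varphi)\big(1+\xi_i(\varphi)/2\big),$$

where $\xi_i(\varphi)=\varphi(Z_i^0,Y_i^0)-\varphi(Z_i^0,\hat y_i(Z_i^0))$. Set $\hat m_\tau(z)=n_0^{-1}\sum_i\mathbb 1\{\hat y_i(z)>\tau\}$ and $\tilde r_t=\hat r_t$.

#### 4.3.3 Mode B: Balancing

Set $\hat m=0$. For an integer $k$, let $\mathcal L_k$ consist of all *labelers*

$$\lambda(z)=\min\arg\max_{y\in\{0,\dots,G\}}\sum_{i=1}^kf_i(z)\mathbb 1\{y>\tau^{(i)}\},\qquad f_i\in\mathcal R-\mathcal R,\quad \tau^{(i)}\in\{0,\dots,G\}.$$

Thus $\log|\mathcal L_k|\lesssim kd$. Each pair $j$ of a schedule and a labeler defines a test $g_{t,j}(z)=\sigma_t\mathbb 1\{\lambda(z)>\tau_t\}$. This is the signed error that would occur if $\lambda$ gave the true labels.

Run exponential weights over these pairs with gains $P_N[\tilde r_tg_{t,j}]-g_{t,j}(Z_t)$. Let $\bar g_t$ be the weighted average of the tests at the start of round $t$, and choose

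$$\tilde r_t\in\arg\min_{r\in\mathcal R}\big\{P_N[r\bar g_t]+\hat H_h(r-\hat r_t)\big\}.\tag{3}$$

**Choice of mode** Let $\rho_A=\sqrt{ab}+m_A$ and $\rho_B=\sqrt b+m_B$. If $d\le n$ and $m_A\le m_B$, use Mode A with $h=\rho_A/a$. Otherwise use Mode B with $h=\rho_B^3/b$ and $k=\lceil\rho_B^2/b\rceil$.

#### 4.3.4 The Overall Framework

ProxyFact runs the guesses $V^{(j)}=\min\{2^j/T,2T\}$ for $0\le j\le J=\lceil\log_2(2T^2)\rceil$. For a sufficiently large polylogarithmic factor $C_\star$, put

$$\varepsilon_j=C_\star\mathfrak R(V^{(j)}),\qquad \varepsilon_j'=\varepsilon_j+C_\star(V^{(j)}/T)^{1/3}.$$

1. **Forecast (weighting fold 2).** For each $j$, cut time into blocks of lengths $1,2,4,\dots$, capped at $L_j=\lceil(T/V^{(j)})^{2/3}\rceil$. Let $\Pi$ contain all schedules that are constant on blocks. Let $\hat p_t^j$ be the mean proxy error over the previous block, with $\hat p_1^j=0$. Set $\hat p_t=\hat p_t^j$ for the smallest $j$ such that $\sum_{s\le t}\|\hat p_s^j-\hat p_s^i\|_\infty\le2T\varepsilon_i'$ for all $i>j$.

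2. **Propose.** Interpolate $\hat p_t$ linearly on $[0,G]$. Minimize $|\hat p_t-\alpha|$, and round the minimizer at random, without bias, to an adjacent integer. This is the proposed threshold.

3. **Audit (weighting fold 3).** Let $\Pi$ contain the schedules that follow the proposals until some time $s_1$ and then use threshold $0$ until some $s_2\ge s_1$. Their sign is constant until $s_2$ and zero afterwards. For each $j$, let $\hat E_t^j$ be the sum of proxy errors at the thresholds used in rounds $1,\dots,t$. Set $\hat E_t=\hat E_t^j$ for the smallest $j$ such that $|\hat E_t^j-\hat E_t^i|\le2T\varepsilon_i$ for all $i>j$.

4. **Filter.** Start by following the proposals. Once $\hat E_t+\bar\alpha(T-t)\le\alpha T$, switch to threshold $0$. In either phase, once $\hat E_t\ge\alpha T$, abstain in all remaining rounds.

## 5 Theoretical Guarantee

The first result says that the proxies can stand in for the missing labels.

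**Proposition 1.** *Under Assumptions 1 and 2, if $V\ge V_T$, then with probability at least $1-\delta$,*

$$\max_{\Pi}\ \operatorname{avg}\sigma_t\big(\tilde\ell_t(\tau_t)-p_t(\tau_t)\big)\lesssim\mathfrak R(V)+\sqrt{\log|\Pi|/T}.$$

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, ProxyFact satisfies*

$$\mathrm{Gap}\lesssim\mathfrak R(V_T),\qquad \mathrm{Reg}\lesssim\mathfrak R(V_T)+(V_T/T)^{1/3}.$$

*The second bound also holds for the fraction of rounds in which Step 4 overrides the proposal.*

**Theorem 2.** *Let $B\ge2$ and $V\in[0,2T]$, and suppose that $N\ge T$ or $V=2T$. There is $c=c(\alpha,\bar\alpha)>0$ with the following property. For each bound below, there are a prompt space and a model with $|\mathcal R|\le e^d$ such that every algorithm obeys that bound on some instance satisfying Assumptions 1–3 and $V_T\le V$:*

$$\mathbb E\,\mathrm{Gap}\ge\frac{c\,\mathfrak R(V)}{\log(2nT)},\qquad \mathbb E\,\mathrm{Reg}\ge\frac{c\,\big(\mathfrak R(V)+(V/T)^{1/3}\big)}{\log(2nT)}.$$

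*The first bound holds even if the algorithm sees all of $Z_1,\dots,Z_T$ before filtering.*

Taking $V=2T$ gives $u=1$, and hence the following.

**Corollary 1.** *Under Assumptions 1–3 with $B\ge2$ and unrestricted drift, the minimax expected gap for the hardest model of log-size $d$ is, up to logarithms and for every $N$,*

$$\frac1{\sqrt n}+\frac1{\sqrt T}+\min\Big\{1,\ \sqrt{\frac dn},\ \Big(\frac d{\min\{N,T\}}\Big)^{1/4}\Big\}.$$

Without drift, labeled and unlabeled data cooperate through the product $\sqrt{ab}$. Under unrestricted drift, one of the two must pay for the model alone.

Each of the four drift terms governs $\rho$ somewhere:

| Regime | Range of $u$ | Order of $\rho$ |
|---|---|---|
| $b=a^2$ | $a^{7/2}\le u\le a^2$ | $(ua)^{1/3}$ |
| $b=a^2$ | $u\ge a^2$ | $(ua^2)^{1/4}$ |
| $a=1$ | $b^{3/2}\le u\le b^{2/3}$ | $(ub)^{1/5}$ |
| $a=1$ | $u\ge b^{2/3}$ | $(ub^2)^{1/8}$ |

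Hu et al. also ask for guarantees on shorter intervals. One can restart ProxyFact on consecutive windows of a chosen length, reusing the same calibration data. A union bound then gives Theorem 1 on all these windows at once, with $T$ the window length and $V_T$ each window's own variation. The cost is polylogarithmic in the number of windows.

The proofs are in Appendix A.

## 6 Conclusion

We determined, up to logarithms, the minimax accuracy of factuality control without feedback for worst-case ratio models, when the unlabeled pool is as large as the stream or the drift is unrestricted. Accurate control requires neither an accurate density ratio in each round nor as many labels as the model has parameters.

## A Theorems and Proofs

### A.1 Useful Facts

"With high probability" means with probability at least $1-\delta$. We intersect $O(\log 2T)$ such events, and rescaling $\delta$ affects only logarithms. Besides the Hoeffding and Azuma inequalities, we use three facts.

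**Bernstein's inequality.** Let $X_1,\dots,X_m$ be independent, with $|X_i|\le c$ and $\mathbb EX_i^2\le v$. For any $\gamma>0$, with high probability,

$$\Big|\frac1m\sum_i(X_i-\mathbb EX_i)\Big|\le\gamma v+\Big(\frac1{2\gamma}+2c\Big)\frac{\log(2/\delta)}m.\tag{4}$$

**Exponential weights.** With $m$ experts, gains in $[-c,c]$ and the standard learning rate, the regret over $T$ rounds is at most $c\sqrt{2T\log m}$ on every sequence (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

**Properties of $H_h$.** For $g=\operatorname{clip}(f/h)$, pointwise comparison gives

$$P[fg]=H_h(f),\qquad hPg^2\le H_h(f),\qquad P|f-hg|\le H_h(f).\tag{5}$$

Also, $H_h(f+f')\le4H_h(f)+4H_h(f')$.

### A.2 Proof of Proposition 1

Define

$$\Gamma(h)=\frac{\sqrt u}{\max\{h,\sqrt h\}}+\frac bh.$$

**Lemma 1** (Tracking). *With high probability, $\operatorname{avg}H_h(\hat r_t-r_t)\lesssim\Gamma(h)$.*

*Proof.* If $h>1$ and $|f|\le B$, then $H_h(f)\le BH_1(f)/h$. So it suffices to treat $h\le1$. Since $H_h\le B$, we may also assume $u,b<1$.

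Let $v_t=\sum_{s\in I_t}P|r_{s+1}^*-r_s^*|$. For $|g|\le1$, the expectation of $|I_t|^{-1}\sum_{s\in I_t}g(Z_s)$ is within $v_t+1/T$ of $P[r_tg]$. The second moments of $g(Z_s)$, $rg$ and $g^2$ are all at most $B^2Pg^2$. By (4) and a union bound, for all $t\ge2$, $r\in\mathcal R$ and $g\in\mathcal C_h$,

$$\Big|P_N[rg]-\frac1{|I_t|}\sum_{s\in I_t}g(Z_s)-P[(r-r_t)g]\Big|\le v_t+\frac h8Pg^2+e_t,\qquad |P_Ng^2-Pg^2|\le\frac12Pg^2+e_t,$$

where $e_t\lesssim d/(h\min\{|I_t|,N\})$.

The objective in (2) is therefore at most $v_t+2e_t$ at $r_t$. To bound it from below at $\hat r_t$, take $g=\operatorname{clip}((\hat r_t-r_t)/h)$. By (5), the objective there is at least $\frac12H_h(\hat r_t-r_t)-v_t-2e_t$. Hence $H_h(\hat r_t-r_t)\le4v_t+8e_t$.

Since $\sum_tv_t\le wV$ and the first round contributes at most $B$,

$$\operatorname{avg}H_h(\hat r_t-r_t)\lesssim\frac{wV}T+\frac d{hw}+\frac bh\lesssim\sqrt{\frac uh}+\frac bh.\qquad\square$$

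**Lemma 2** (Imputation). *In Mode A, with high probability, for all $f\in\mathcal R-\mathcal R$ and all $\tau$,*

$$|P[f(\ell_\tau-\hat m_\tau)]|\le2H_h(f)+\tilde O(hd/n).$$

*Proof.* The choice of $\hat y_i$ gives $\sum_\varphi W_i(\varphi)\xi_i(\varphi)\le0$. The total weight never increases, so $\sum_i\log(1+\xi_i(\varphi)/2)\le\log|\mathcal F|$ for every $\varphi$.

Let $\mathbb E_i$ condition on the samples before $i$. The product $\prod_i(1+\xi_i/2)^{-1}/\mathbb E_i[(1+\xi_i/2)^{-1}]$ has mean one. Markov's inequality and a union bound give, for every $\varphi$,

$$-\sum_i\log\mathbb E_i[(1+\xi_i/2)^{-1}]\le2\log(|\mathcal F|/\delta).$$

For $\varphi=g\,\mathbb 1\{y>\tau\}$, we have $|\xi_i|\le|g(Z_i^0)|\le1$, and so $(1+\xi_i/2)^{-1}\le1-\xi_i/2+\xi_i^2/2$. It follows that

$$P[g(\ell_\tau-\hat m_\tau)]=\frac1{n_0}\sum_i\mathbb E_i\xi_i\le Pg^2+\frac{4\log(|\mathcal F|/\delta)}{n_0}.$$

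The same holds for $-g$. Write $f=hg+(f-hg)$ with $g=\operatorname{clip}(f/h)$, and apply (5). $\square$

**Lemma 3** (Balancing). *In Mode B with $b<1$, with high probability,*

$$\max_j\operatorname{avg}P[(\tilde r_t-r_t)g_{t,j}]+\operatorname{avg}H_h(\tilde r_t-r_t)\lesssim\Gamma(h)+\sqrt{kb}+\sqrt{\log|\Pi|/T}.$$

*Proof.* Call the maximum $\Psi$. It is nonnegative because $\Pi$ is closed under sign reversal. For some $e\lesssim\sqrt{kb}+\sqrt{\log|\Pi|/T}$, the following hold with high probability.

- By Hoeffding's inequality, $|(P_N-P)[r\,\mathbb 1\{\lambda>\tau\}]|\le e$ for all $r\in\mathcal R$, $\lambda\in\mathcal L_k$ and $\tau$.
- By Azuma's inequality, $|\operatorname{avg}(g_{t,j}(Z_t)-P[r_tg_{t,j}])|\le e$ for all $j$, and likewise for $\bar g_t$. All these functions are determined before $Z_t$ is drawn.
- The regret of exponential weights is at most $Te$.

Together they give

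$$\Psi\le\operatorname{avg}\big(P_N[\tilde r_t\bar g_t]-\bar g_t(Z_t)\big)+3e,\qquad \operatorname{avg}\big(P_N[r_t\bar g_t]-\bar g_t(Z_t)\big)\le2e.$$

Since $r_t$ is a candidate in (3),

$$\Psi+\operatorname{avg}\hat H_h(\tilde r_t-\hat r_t)\le\operatorname{avg}\hat H_h(r_t-\hat r_t)+5e.$$

For $f\in\mathcal R-\mathcal R$, the function $\min\{f^2/h,|f|\}$ takes values in $[0,B^2/h]$. So (4) gives $|\hat H_h(f)-H_h(f)|\le\frac12H_h(f)+\tilde O(b/h)$ for all such $f$. Lemma 1 and the approximate triangle inequality for $H_h$ finish the proof. $\square$

The next lemma shows that the labelers stand in for every label distribution.

**Lemma 4** (Sparse labelers). *Let $f_1,\dots,f_T\in\mathcal R-\mathcal R$, let $\tau_1,\dots,\tau_T$ be thresholds, and put $F(z,y)=\operatorname{avg}f_t(z)\mathbb 1\{y>\tau_t\}$. Then some $\lambda\in\mathcal L_k$ satisfies*

$$P\max_yF(Z,y)\le PF(Z,\lambda(Z))+4\operatorname{avg}H_h(f_t)+4h/k.$$

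*Proof.* Draw $t_1,\dots,t_k$ independently and uniformly from $[T]$. Let $\hat F$ be the corresponding sample version of $F$, and let $\lambda\in\mathcal L_k$ maximize $\hat F(z,\cdot)$. Then

$$\max_yF(z,y)\le F(z,\lambda(z))+2\max_y|F-\hat F|(z,y).$$

Fix $z$, and split $f_t(z)$ into $x_t=f_t(z)\mathbb 1\{|f_t(z)|\le h\}$ and a remainder $x_t'$. The remainders contribute at most $2\operatorname{avg}|x_t'|$ to $\mathbb E\max_y|F-\hat F|$.

For the $x_t$, symmetrize and sort the sampled rounds by threshold. The sums indexed by $y$ become partial sums of independent centered variables. By Doob's $L^2$ inequality, their contribution is at most

$$4\sqrt{\operatorname{avg}x_t^2/k}\le2\operatorname{avg}x_t^2/h+2h/k.$$

Finally, $x_t^2/h+|x_t'|=\min\{f_t(z)^2/h,|f_t(z)|\}$. Integrating over $z$ proves the claim in expectation over the draw, and therefore for some draw. $\square$

*Proof of Proposition 1.* Multiply (1) by $\sigma_t$ and average. By Azuma's inequality, the first term is $\lesssim\sqrt{(1+\log|\Pi|)/T}$, uniformly over $\Pi$.

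The weighting fold is independent of $\hat m$ and of all the $\tilde r_t$. Hoeffding's inequality with a union bound over $(t,\tau)$ therefore makes the second term $\lesssim n^{-1/2}$. No union bound over $\mathcal R$ is needed here.

In the third term, replace $r_t^*$ by $r_t$ at cost $1/T$.

**Mode A.** By Lemmas 1 and 2, the third term is $\lesssim\Gamma(h)+ha$. With $h=\rho_A/a$, we have $ha=\rho_A$ and $b/h\le\rho_A$. Also, either $ua\le\rho_A^3$ or $ua^2\le\rho_A^4$. These give $\sqrt{u/h}\le\rho_A$ and $\sqrt u/h\le\rho_A$, respectively. The third term is thus $\lesssim\rho_A=\rho(V)$.

**Mode B.** We first check that $\rho_B\le2\rho(V)$.

- If $d>n$, then $a=1$ and $m_B\le(ub)^{1/5}\le\max\{u^{1/3},\sqrt b\}=\max\{m_A,\sqrt b\}$, which suffices.
- Otherwise $m_B<m_A\le u^{1/3}$. Then $m_B^5=ub>m_B^3b$ or $m_B^8=ub^2>m_B^3b^2$. Either implies $m_B\ge\sqrt b$, which again suffices.

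If $b=1$, the claim is now trivial because the proxies are bounded. Otherwise apply Lemma 4 with $f_t=\sigma_t(\tilde r_t-r_t)$. The third term equals $PF(Z,Y)\le P\max_yF(Z,y)$, and $PF(Z,\lambda(Z))\le\Psi$. By Lemma 3, the third term is

$$\lesssim\Gamma(h)+\sqrt{kb}+h/k+\sqrt{\log|\Pi|/T}.$$

Our choices give $\sqrt{kb}\le2\rho_B$, $h/k\le\rho_B$ and $b/h\le\rho_B$. Either $ub\le\rho_B^5$ or $ub^2\le\rho_B^8$. These give $\sqrt{u/h}\le\rho_B$ and $\sqrt u/h\le\rho_B$, respectively. $\square$

### A.3 Proof of Theorem 1

Let $j^*$ be the first index with $V^{(j^*)}\ge V_T$, so that $V^{(j^*)}\le\max\{2V_T,1/T\}$. At $V=1/T$, we have $m_A\le\max\{\sqrt{ab},1/T\}$. To see this, use $(ua)^{1/3}\le(ab/T)^{1/3}$ if $d\le T$, and $(ua^2)^{1/4}\le\sqrt a=\sqrt{ab}$ otherwise. Hence

$$\varepsilon_{j^*}\lesssim\mathfrak R(V_T),\qquad \varepsilon_{j^*}'\lesssim\mathfrak R(V_T)+(V_T/T)^{1/3}.$$

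**Forecasts.** Fix $j\ge j^*$. There are at most $T/L_j+\log_2T+2$ blocks, so $\sqrt{\log|\Pi|/T}\lesssim(V^{(j)}/T)^{1/3}+T^{-1/2}$. A schedule may use the worst sign and threshold in each block $I$. Proposition 1 therefore gives

$$\frac1T\sum_I\Big\|\sum_{t\in I}(\tilde\ell_t-p_t)\Big\|_\infty\lesssim\mathfrak R(V^{(j)})+(V^{(j)}/T)^{1/3}.$$

Each block is at most twice as long as its predecessor. Replacing $p_t$ by its mean over the previous block costs at most $2L_jV_T$ in total, and $L_jV_T/T\lesssim(V^{(j)}/T)^{1/3}$. So, for large enough $C_\star$,

$$\operatorname{avg}\|\hat p_t^j-p_t\|_\infty\le\varepsilon_j'.$$

Since $\varepsilon_j'$ is nondecreasing, $j^*$ always passes the selection test, and no larger index is selected. For each $j<j^*$, apply the test with $i=j^*$ at the last round in which $j$ is selected. Summing over $j$ gives $\operatorname{avg}\|\hat p_t-p_t\|_\infty\le(2J+1)\varepsilon_{j^*}'$.

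By Assumption 3, the interpolated $p_t$ takes the value $\alpha$. The error probability $\pi_t^0$ of the proposal therefore satisfies $|\pi_t^0-\alpha|\le2\|\hat p_t-p_t\|_\infty$. Thus

$$\operatorname{avg}|\pi_t^0-\alpha|\lesssim\varepsilon_{j^*}'.\tag{6}$$

**Audit.** Let $E_t=\sum_{s\le t}p_s(\tau_s)$. The proposals do not use fold 3, so Proposition 1 applies to the $O(T^2)$ audit schedules. Until abstention begins, the thresholds used so far agree with one of them. Hence $|\hat E_t^j-E_t|\le T\varepsilon_j$ for $j\ge j^*$, and the selection rule gives

$$|\hat E_t-E_t|\le e:=3T\varepsilon_{j^*}.$$

**Gap.** Let $s$ be the last round before the abstention phase, with $s=T$ if there is no such phase. Then $\hat E_{s-1}<\alpha T$, so $E_T\le\alpha T+e+1$.

If $\hat E_t\ge\alpha T$ ever holds, then $E_T\ge\alpha T-e$. Otherwise the other condition of Step 4 first holds at some time $s'\in[1,T]$. It fails at $s'-1$, so Assumption 3 gives

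$$E_T\ge E_{s'-1}+\bar\alpha(T-s')\ge\alpha T-e-1.$$

By Azuma's inequality, the realized error count is within $\tilde O(\sqrt T)$ of $E_T$.

**Regret.** Let $s$ now be the first time at which either condition of Step 4 holds. Then

$$\min\{\alpha,\bar\alpha-\alpha\}(T-s)\le|\hat E_s-\alpha s|\lesssim T\varepsilon_{j^*}',$$

by the audit bound, (6), and Azuma's inequality for the random rounding. This bounds the number of overridden rounds. Together with (6), it bounds $\mathrm{Reg}$. $\square$

### A.4 Proof of Theorem 2

In all instances, each response has one claim and a hidden bit $X\in\{\pm1\}$. The claim is false with probability $1$ if $X=1$, and with probability $\bar\alpha$ otherwise. Assumption 3 then holds. The claim is false with conditional probability $\mu+\nu\,\mathbb E[X\mid Z]$, where $\mu=(1+\bar\alpha)/2$ and $\nu=(1-\bar\alpha)/2$.

We reveal the calibration bits to the algorithm, which can only help it. Below, $c$ and $C$ denote positive constants depending only on $\alpha$ and $\bar\alpha$.

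For $A,\epsilon\in[0,1]$, considering $A\ge\alpha/2$ and $A<\alpha/2$ separately shows that

$$\sum_{\sigma=\pm1}|A(\mu+\sigma\nu\epsilon)-\alpha|\ge\alpha\nu\epsilon.\tag{7}$$

**Lemma 5.** *Consider instances indexed by $\sigma=\pm1$ and a random $\theta$, with $\mathbb E[X\mid Z]=\sigma g_\theta(Z)$. For each $\sigma$, let $\Lambda_\theta$ be the density of all observed data with respect to one common law $Q$. Put $\xi_{t,\theta}=g_\theta(Z_t)-\epsilon$, where $\epsilon\in[0,1]$. Suppose that, for independent $\theta,\theta'$, some statistic $O(\theta,\theta')\sim\mathrm{Bin}(R,1/M)$ satisfies, for both $\sigma$ and all $t$,*

$$\text{(i)}\ \ \mathbb E\big[Q(\Lambda_\theta\Lambda_{\theta'})\mid O\big]\le e^{14O},\qquad \text{(ii)}\ \ \mathbb E\big[Q(\Lambda_\theta\Lambda_{\theta'}\xi_{t,\theta}\xi_{t,\theta'})\mid O=0\big]=0.$$

*If $\chi:=2e^{14}R/M\le1$, then every algorithm, even one that sees the whole stream, has $\mathbb E\,\mathrm{Gap}\ge\alpha\nu\epsilon/2-2\sqrt\chi$ on some instance.*

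*Proof.* We have $\mathbb E[e^{14O}\mathbb 1\{O\ge1\}]\le\sum_{o\ge1}(e^{14}R/M)^o\le\chi$. By (i), each mixture over $\theta$ has $\chi^2$-divergence at most $\chi$ from $Q$. Its total variation distance from $Q$ is thus at most $\sqrt\chi/2$.

By Cauchy–Schwarz, (i), (ii) and $|\xi|\le2$,

$$\mathbb E_\sigma\big|\mathbb E_\sigma[\xi_{t,\theta}\mid\text{data}]\big|=Q\big|\mathbb E_\theta[\Lambda_\theta\xi_{t,\theta}]\big|\le2\sqrt\chi.$$

Let $A$ be the fraction of claims kept. Condition on the data and the algorithm's coins, and apply Jensen's inequality. The two preceding bounds give

$$\mathbb E_\sigma\mathrm{Gap}\ge Q|A(\mu+\sigma\nu\epsilon)-\alpha|-2\sqrt\chi.$$

Average over $\sigma$ and use (7). $\square$

It suffices to prove each term of the lower bounds separately, and then to use the model for the largest term.

**Step 1: the terms $n^{-1/2}$ and $T^{-1/2}$.** Take $\mathcal R=\{1\}$. For $\epsilon\le1/2$, signs with means $\pm\epsilon$ have KL divergence at most $3\epsilon^2$. Let $\mathbb E[X\mid Z]=\sigma/(2\sqrt n)$. Pinsker's inequality and (7) give $\mathbb E\,\mathrm{Gap}\ge c/\sqrt n$.

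Next let $\mathbb E[X\mid Z]=0$. Given the decisions, the error count is $\mathrm{Bin}(AT,\mu)$. If $A<\alpha/2$, the gap is at least $\alpha/2$. Otherwise the count has mean absolute deviation at least $c\sqrt T$ about any point. So $\mathbb E\,\mathrm{Gap}\ge c/\sqrt T$.

**Step 2: reductions.** We may assume $d\le\max\{n,T\}$, since the rate is already of constant order at that value. Put $K=\lfloor d/(C\log(2nT))\rfloor$. If $K=0$, then $\rho\le2\sqrt a$ is covered by Step 1.

Otherwise redefine $a,b,u$ with $K$ in place of $d$. This reduces $\rho$ by a factor of at most $2C\log(2nT)$. We may ignore any term smaller than $T^{-1/2}$.

**Step 3: the prompt space.** Fix integers $q\le T$ and $s\le2nT$. Let $M$ be a large constant multiple of $(nT)^5$. A prompt consists of a cell $\mathsf c\in[K]\times[q]$ and signs $\omega\in\{\pm1\}^{[s]\times[M]}$. Cells with the same first coordinate form a *group*. Let $U$ be the uniform law on prompts.

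For each pair $(\mathsf c,i)$ with $i\in[s]$, draw a hidden index $\zeta_{\mathsf c,i}$ uniformly from $[M]$, independently. Define

$$\phi_{\mathsf c,i}(z)=\mathbb 1\{z\text{ is in cell }\mathsf c\}\,\omega_{i,\zeta_{\mathsf c,i}},\qquad S=\sum_{\mathsf c,i}\phi_{\mathsf c,i},\qquad g=\operatorname{clip}(\beta S),$$

where $\beta=\min\{s^{-1/2},\sqrt{Kq/n}\}$.

For two independent draws of the indices, let $O$ count the pairs on which they agree. Then $O\sim\mathrm{Bin}(Kqs,1/M)$. The error $2\sqrt\chi$ in Lemma 5 is an arbitrarily small constant multiple of $1/T$, so it is negligible.

We need two facts. First, within a cell, $S$ is a sum of $s$ fair signs. Using $\min\{v^2,v\}\ge v^2-v^4/4$ for $v\ge0$, together with $US^4\le3s^2$, we get

$$\beta':=U[Sg]/s\ge\beta/4.\tag{8}$$

Second, let a function of $s$ fair signs change by at most $2\gamma$ when one sign flips. Evaluate it on two sign vectors that share $o$ positions and are otherwise independent. The covariance of the two values is the variance of the conditional mean given the shared signs. By the Efron–Stein inequality,

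$$0\le\mathrm{Cov}\le o\gamma^2.\tag{9}$$

**Step 4: the case $N\ge T$.** Let calibration prompts have law $U$. Fix $\eta\in(0,1/2]$ and set

$$\Delta_1=\frac\eta q,\qquad \Delta_2=\frac\eta{\sqrt q},\qquad L=\Big\lceil\frac K{\Delta_2^2}\Big\rceil,\qquad s=\Big\lceil\frac{\Delta_2}q\sqrt{\frac TK}\Big\rceil.$$

Cut time into blocks of length $L$. In each block, each group independently picks one of its $qs$ pairs uniformly. Set

$$r_t=1+\eta\sum_{\text{picked}}\phi_{\mathsf c,i},\qquad \mathbb E[X\mid Z]=\sigma g(Z).$$

The model of all such ratios has at most $(qsM)^K\le e^d$ members. The variation is at most $2\Delta_1\Delta_2^2T/K$, and it is zero if $L\ge T$.

Let $\theta$ consist of the indices and the picks, and take $\epsilon=U[r_tg]=\Delta_1\beta'$. By (8) and the definitions of $\beta$ and $s$,

$$\epsilon\ge c\min\big\{\Delta_1,\ \Delta_2\sqrt a,\ \sqrt{\Delta_2}\,b^{1/4}\big\}.\tag{10}$$

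Let $Q$ make all prompts uniform and all calibration bits fair. Primes refer to $\theta'$. Then

$$Q(\Lambda_\theta\Lambda_{\theta'})=(1+U[gg'])^n\prod_tU[r_tr_t'].$$

By (9), $0\le U[gg']\le\beta^2O/(Kq)$. So the first factor is at most $e^O$.

Next, $U[r_tr_t']$ is one plus $\Delta_2^2/K$ times the number of groups in which both draws pick the same pair and their indices for it agree. Given the indices, these events are independent across groups and blocks. Within a block, their probabilities sum to $O/(qs)^2$.

A block of length $L'\le L$ has $x=L'\Delta_2^2/K\le2$, so $e^x-1\le4x$. The conditional expectation of its factor is therefore at most $\exp(4xO/(qs)^2)$. The values of $x$ sum to $T\Delta_2^2/K\le(qs)^2$. This proves (i), with $e^{5O}$ as the bound.

If $O=0$, the quantity in (ii) reduces to $U[r_t(g-\epsilon)\,r_t'(g'-\epsilon)]$. Given the cell, the two factors are independent. The first has conditional mean $\epsilon(q\,\mathbb 1\{\text{cell is picked}\}-1)$, which averages to zero over the picks. This proves (ii).

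Lemma 5 now gives a lower bound of the order in (10). It remains to choose $\eta$ and $q$.

- *Stationary term.* Take $q=1$ and $\eta=\sqrt b/2$. Then $L\ge T$, and (10) is at least $c\sqrt{ab}$.
- *Drift term.* Let $m=\min\{m_A,m_B\}$, $x_2=\max\{m/\sqrt a,\ m^2/\sqrt b\}$ and $x_1=\max\{m,x_2^2\}$. The four terms defining $m$ give $mx_2^2\le u$ and $x_2^4\le u$. Hence $x_1x_2^2\le u$ and $x_2^2\le x_1\le x_2\le1$. Take $q=\lceil x_2^2/x_1^2\rceil$ and $\eta=x_2^2/(2x_1)$. Here $q\le T$ because $m\ge T^{-1/2}$. Then $x_i/4\le\Delta_i\le x_i/2$ for $i=1,2$. The variation is at most $uT/K\le V$, and (10) is at least $cm$.

**Step 5: the case $N<T$ and $V=2T$.** Now $\rho$ has order $\min\{\sqrt a,b^{1/4}\}$. We hide the perturbation in the calibration distribution. Take $q=1$ and $s=\lceil\sqrt{(N+n)/K}\rceil$. Let calibration prompts have density

$$\psi=\frac\kappa{1+S/(2s)}$$

with respect to $U$. By symmetry, $\kappa^{-1}=U[(1-S^2/(4s^2))^{-1}]\in[1,4/3]$. This constant does not depend on the indices.

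In every round, each group picks a fresh pair. Set $r_t=(1+\frac12\sum_{\text{picked}}\phi_{\mathsf c,i})/\kappa\le2$. The average of $r_t\psi$ over the picks is identically one. All picks give the same integral, so each $r_t$ is a density ratio.

Let $\theta$ consist of the indices only. Given $\theta$, the stream prompts are i.i.d. from $U$. Put

$$\epsilon=-\tfrac12U[\psi g]=\frac\kappa2\,U\Big[\frac{gS/(2s)}{1-S^2/(4s^2)}\Big]\ge\frac{3\beta'}{16},\qquad g_\theta=g/2+\epsilon.$$

Then $|g_\theta|\le1$. Within each cell, $\psi$ has mean one and $\psi g_\theta$ has mean zero. They satisfy (9) with $\gamma=2/s$ and $\gamma=2/s+\beta$, respectively. With the same $Q$ as before,

$$Q(\Lambda_\theta\Lambda_{\theta'})=U[\psi\psi']^N\,U[\psi\psi'(1+g_\theta g_{\theta'})]^n\le\exp\Big(\frac OK\Big[\frac{12(N+n)}{s^2}+2n\beta^2\Big]\Big)\le e^{14O}.$$

Condition (ii) holds because $U[gg']=0$ when $O=0$. Lemma 5 gives

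$$\mathbb E\,\mathrm{Gap}\ge c\beta\ge c\min\{\sqrt a,b^{1/4}\}.$$

This is an average over the picks, so it also holds for some fixed sequence of distributions. The bound on $\mathrm{Gap}$ is proved.

**Step 6: regret.** Let $Z$ be a fair sign under $\mathcal D_0$, and let $X=Z$. Put $\epsilon=\frac14\max\{T^{-1/2},(V/T)^{1/3}\}$. On blocks of length $\lceil1/(16\epsilon^2)\rceil$, let $r_t(z)=1+\sigma\epsilon z$, with an independent fair sign $\sigma$ for each block. Either there is one block, or the variation is at most $32\epsilon^3T\le V$.

Before any round, the laws of the history under the two values of the current sign have KL divergence at most $3/16$. The threshold is chosen before $Z_t$, so $\pi_t=A_t(\mu+\sigma\nu\epsilon)$, where $A_t$ is the probability of keeping the claim. Pinsker's inequality and (7) give $\mathbb E\,\mathrm{Reg}\ge c\epsilon$.

Finally, $\mathbb E\,\mathrm{Gap}\le\mathbb E\,\mathrm{Reg}+T^{-1/2}$ on every instance. Combining this with the bound on $\mathrm{Gap}$ and with $\epsilon\ge T^{-1/2}/4$ completes the proof. $\square$

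## B Limitations and Future Work

ProxyFact enumerates the model, the labelers and the schedules, so it takes exponential time in general. We report no experiments.

The lower bound concerns the hardest model of a given size. Particular models, including CoFact's norm-bounded one, may admit faster rates. When $N<T$ and the drift is restricted, Theorem 1 still holds, but we do not prove it optimal.

The analysis also needs the weighting folds to be independent of the stream. It therefore does not cover users whose prompts react to earlier outputs.
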